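# A SHORT PROOF OF A LOCAL EXPANSION THEOREM FOR GENERALIZED VARYING COEFFICIENT MODELS WITH UNKNOWN LINK AND VARIANCE FUNCTIONS

Claude

*Autonomous unpublished manuscript*

*Abstract:* Lin et al. (2022) estimate the coefficient, link and variance functions of a generalized varying-coefficient model by iterated local linear smoothing, and state a uniform expansion for the estimator. We give a short proof of an expansion of that form, with the same remainder, under stronger hypotheses. These are accurate initial values, a smooth design, a link with nonvanishing derivative, and restricted bandwidths and interpolation grids. Bandwidths of order $n^{-\alpha}$ with $0<\alpha<1/4$ are covered, including the optimal order $n^{-1/5}$. The proof shows that, near the truth, a sweep of the algorithm is a stable affine map up to a negligible error. We also show that the normal vector in the expansion must depend on the evaluation point. We do not obtain the original theorem under its printed hypotheses, and we do not prove semiparametric efficiency.

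*Key words and phrases:* Alternating projections, Gaussian approximation, generalized varying coefficient models, generated covariates, local linear smoothing.

## 1. Introduction

Varying-coefficient models allow regression effects to change with an index variable (Hastie and Tibshirani (1993)). Kuruwita, Kulasekera and Gallagher (2011) and Zhang, Li and Xia (2015) studied such models with an unknown link. Lin et al. (2022) left the variance unknown as well, and called the result the GVULV model:
$$
\mu=E(Y\mid X,U)=g\{X'\beta(U)\},\qquad \mathrm{Var}(Y\mid X,U)=V(\mu).\tag{1.1}
$$
Their estimator is related to the global kernel methods of Chen, Lin and Zhou (2012) and Lin et al. (2018). Its main distributional result is their Theorem 2. This says that an invertible operator applied to the estimation error equals a normal term plus a bias, with a uniformly negligible remainder.

We prove a version of that theorem by following the algorithm itself. All three updates are instances of one weighted local linear regression, so one calculation linearizes them. It holds on a whole neighborhood of the truth, with a remainder that is already negligible. The linear part is a product of two projections, and a geometric series then gives consistency, the rate and the expansion together. No separate consistency proof, chaining argument or fixed-point theorem is needed. The tools are Bernstein's inequality and the spectral theorem, followed by a standard coupling that replaces sums of independent variables by Gaussian ones.

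The ingredients have precedents. Compact products of projections are classical in backfitting (Breiman and Friedman (1985); Mammen, Linton and Nielsen (1999)); see Lee, Mammen and Park (2012) for backfitting of varying coefficients with a known link. Mammen, Rothe and Schienle (2012) expand local linear smoothers uniformly over generated covariates. Balakrishnan, Wainwright and Yu (2017) analyze iterates through a population contraction and a uniform error bound. Our contribution is to combine these ideas for (1.1).

**The result falls short of the printed Theorem 2** in three respects.

1. It is local. The initial values must converge at a stated rate.
2. The bandwidths must exceed $n^{-1/4}$ by a logarithmic factor, and the grid spacing is restricted. The original asks only that $h_j\to0$ and $nh_j/\log n\to\infty$.
3. We impose explicit smoothness and positivity on the design, and require $\dot g\ne0$.

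Our normal vector depends on the evaluation point, which Corollary 1 shows is unavoidable. The original operators and proofs are in an online supplement that we have not seen. We therefore define our own operators and use none of the original lemmas, and we cannot compare the two proofs line by line. We know of no other proof.

Section 2 describes the estimator, Section 3 states the results, and Section 4 discusses their limits. Complete proofs follow in the Supplementary Material.

## 2. Estimation of the GVULV Model

### 2.1. Model formulation

We observe $n$ independent copies of $(Y,X,U)$, with $X\in\mathbb R^d$. Put
$$
Z=X'\beta(U),\qquad \rho=\dot g(Z),\qquad Q(\omega)=V(\omega)+\omega^2 .
$$
The variables $U$, $Z$ and $\mu$ range over compact intervals $I_1$, $I_2$ and $I_3$. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the supremum norm on the relevant interval, and $\mathbb P_n$ for the sample mean. The model is normalized by $\beta_1>0$ and $|\beta(u_0)|=1$, for a fixed $u_0\in I_1$.

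### 2.2. An algorithm for estimating $g(\cdot)$, $\beta(\cdot)$, $V(\cdot)$

Let $\tilde\beta,\tilde g,\tilde g_1$ be the current estimates of $\beta,g,\dot g$, and set $\tilde Z=X'\tilde\beta(U)$, $\tilde\mu=\tilde g(\tilde Z)$ and $\tilde\rho=\tilde g_1(\tilde Z)$. Update $j$ estimates $(m_j(t),\dot m_j(t))$ by the minimizer $(\theta_0,\theta_1)$ of
$$
\mathbb P_n\Big(\tilde w\,\big[\tilde Y-\tilde J'\{\theta_0+\theta_1(\tilde T-t)\}\big]^2K_{h_j}(\tilde T-t)\Big),\tag{2.1}
$$
where $K_h=K(\cdot/h)/h$ and the inputs are as follows.

| $j$ | $m_j$ | $\tilde T$ | $\tilde J$ | $\tilde w$ | $\tilde Y$ |
|---|---|---|---|---|---|
| 1 | $\beta$ | $U$ | $\tilde\rho X$ | $1/V^{(0)}(\mu^{(0)})$ | $Y-\tilde\mu+\tilde\rho\tilde Z$ |
| 2 | $g$ | $\tilde Z$ | $1$ | $1/V^{(0)}(\mu^{(0)})$ | $Y$ |
| 3 | $Q$ | $\tilde\mu$ | $1$ | $1$ | $Y^2$ |

These are formulas (2.7), (2.10) and (2.13) of Lin et al. (2022). The output of update 1 is divided by its length at $u_0$. Subtracting $\omega^2$ from the output of update 3 gives an estimate of $V$.

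As in their algorithm, fits are computed on a grid and interpolated. Here a grid consists of equally spaced points of $I_j$, with spacing in $[\ell,2\ell]$ and extreme points within $\ell$ of the ends of $I_j$. It may depend on the data and on the iteration. A *grid function* is the linear interpolant of values on a grid, continued linearly beyond the extreme points.

Given initial grid functions $\beta^{(0)},g^{(0)},g_1^{(0)}$, put $\mu^{(0)}=g^{(0)}\{X'\beta^{(0)}(U)\}$ and compute $V^{(0)}$ by update 3. Sweep $k\ge1$ applies update 1 and then update 2, producing $\beta^{(k)},g^{(k)},g_1^{(k)}$. After the last sweep, update 3 gives $\hat V$.

## 3. Large-Sample Properties

Let $h=\max_jh_j$, $\underline h=\min_jh_j$, and
$$
r_n=h^2+(n\underline h)^{-1/2},\qquad \delta_n=h^2+\{\log n/(n\underline h)\}^{1/2}.
$$
We assume the following.

**(C1)** $K$ is a symmetric Lipschitz density supported in $[-1,1]$.

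**(C2)** $X$ is bounded. The functions $\beta,g,V$ have bounded second derivatives on neighborhoods of their intervals, and $V>0$ on $I_3$. For some constant $C$, $E(|Y|^k\mid X,U)\le k!\,C^k$ for all $k\ge2$.

**(C3)** $(U,Z)$ has a density $p$, and $p$, $pE(X\mid U,Z)$ and $pE(XX'\mid U,Z)$ are Lipschitz on $I_1\times I_2$. The marginal densities $f_1,f_2$ are positive on $I_1,I_2$. The matrix $E(XX'\mid U=u)$ is positive definite on $I_1$, and $\dot g\neq0$ on $I_2$.

**(C4)** If $b$ is square integrable and $X'b(U)$ is almost surely a function of $Z$, then $b$ is a constant multiple of $\beta$.

**(C5)** For some sequence $c_n\ge\delta_n$,
$$
\|\beta^{(0)}-\beta\|+\|g^{(0)}-g\|+\underline h\|g_1^{(0)}-\dot g\|=O_p(c_n),
$$
$$
\frac{c_n^2\log n}{\underline h^2\ell}\to0,\qquad\frac{\ell\sqrt{\log n}}{\underline h}\to0 .
$$

Condition (C4) says that scale is the only unidentified direction. It replaces the unique-root and invertibility assumptions (A5) and (A7) of Lin et al. (2022). For example, if $\dot g\ne0$, then (C3) and (C4) hold when $d=2$, the variables $U,Z,X_2$ are independent and uniform on $[-1,1]$, and $X_1=\{Z-\beta_2(U)X_2\}/\beta_1(U)$.

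The two limits in (C5) hold for $h_j\asymp n^{-\alpha}$ with $0<\alpha<1/4$, $\ell=\underline h/\log n$ and $c_n=\delta_n$. When $\alpha=1/5$, any initial rate $n^{-s}$ with $s>3/10$ suffices.

We now define the terms of the expansion. Let $T_j,J_j,w_j$ be the entries of the table evaluated at the true functions, and let $f_j$ be the density of $T_j$. Put $e_1=e_2=Y-\mu$, $e_3=Y^2-Q(\mu)$ and
$$
\Gamma_j(t)=f_j(t)E(w_jJ_jJ_j'\mid T_j=t).
$$
With $x_t(s)=(1,(s-t)/h_j)'$, the equivalent kernel (Fan and Gijbels (1996)) is
$$
L_{j,t}(s)=(1,0)S_j(t)^{-1}x_t(s)K_{h_j}(s-t),\qquad S_j(t)=\int_{I_j}x_t(s)x_t(s)'K_{h_j}(s-t)\,ds .
$$
Write $\mathcal L_j\phi(t)=\int_{I_j}L_{j,t}(s)\phi(s)\,ds$. The noise and bias of the $j$th smoother are
$$
N_j(t)=\Gamma_j(t)^{-1}\mathbb P_n\{L_{j,t}(T_j)w_jJ_je_j\},\qquad B_j=\mathcal L_jm_j-m_j .
$$
Since $\mathcal L_j$ reproduces linear functions, $\|B_j\|=O(h_j^2)$. At interior points, $h_j^{-2}B_j(t)\to\frac12\ddot m_j(t)\int v^2K(v)\,dv$.

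For functions $b$ on $I_1$ and $a$ on $I_2$, define
$$
\begin{aligned}
P_1a(u)&=\Gamma_1(u)^{-1}f_1(u)E\{w_1\rho Xa(Z)\mid U=u\},\\
P_2b(z)&=E\{\rho X'b(U)\mid Z=z\},\\
P_3a&=\mathcal L_3\{\dot Q\cdot(a\circ g^{-1})\},\\
\Pi b&=b-\{\beta(u_0)'b(u_0)\}\beta .
\end{aligned}
$$
The projection $\Pi$ is the linearization of the normalizing step. Finally, set
$$
\Psi=\begin{pmatrix}I&\Pi P_1&0\\P_2&I&0\\P_3P_2&P_3&I\end{pmatrix},\quad
\Delta=\begin{pmatrix}\hat\beta-\beta\\\hat g-g\\\hat V-V\end{pmatrix},\quad
\mathbf N=\begin{pmatrix}\Pi N_1\\N_2\\N_3\end{pmatrix},\quad
\mathbf B=\begin{pmatrix}\Pi B_1\\B_2\\B_3\end{pmatrix},
$$
and $H=\mathrm{diag}(h_1,\dots,h_1,h_2,h_3)$, with $h_1$ repeated $d$ times. Only the last row of $\Psi$ depends on $n$.

**Theorem 1.** *Assume* (C1)–(C5). *With probability tending to one, all sweeps are well defined. There is a constant $C_0$ for which the following holds. Let $(\hat\beta,\hat g)$ be the output of any, possibly data-dependent, sweep $k\ge1$ such that either $k\ge C_0\log n$ or $\|g^{(k)}-g^{(k-1)}\|$ is below a tolerance of order $o(r_n)$. Alternatively, let it be the uniform limit of the iterates, if this exists. Then $\Psi$ and $\Psi^{-1}$ are bounded in the supremum norm, uniformly in $n$, and*
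$$
\Psi\Delta=\mathbf N+\mathbf B+o_p(r_n)\tag{3.1}
$$
*uniformly on $I_1\times I_2\times I_3$. Moreover, on an enlarged probability space, and again uniformly,*
$$
\Psi\Delta=(nH)^{-1/2}\mathbf M_n^{1/2}\varphi_n+\mathbf B+o_p(r_n).\tag{3.2}
$$
*Here $\mathbf M_n(u,z,\omega)$ is a nonrandom, uniformly bounded covariance matrix, and $\varphi_n(u,z,\omega)$ is a standard normal vector for each $(u,z,\omega)$.*

The remainder has the same order as in Theorem 2 of Lin et al. (2022), and boundary points are included. The random part can be inverted explicitly. Put $\lambda=\beta(u_0)'N_1(u_0)$.

**Corollary 1.** *In the setting of Theorem* 1, *the following hold.*

(i) *$\|\Delta\|=O_p(\delta_n)$, and uniformly,*
$$
\Delta-\Psi^{-1}\mathbf B=\begin{pmatrix}N_1(u)-\lambda\beta(u)\\N_2(z)+\lambda z\dot g(z)\\N_3(\omega)-P_3N_2(\omega)\end{pmatrix}+o_p(r_n).\tag{3.3}
$$

(ii) *If $h_1\asymp h_2\asymp h_3$ and $nh^5=O(1)$, then $(nH)^{1/2}(\Delta-\Psi^{-1}\mathbf B)(u,z,\omega)$ differs by $o_p(1)$ from a centered normal vector with bounded covariance. If also $h_1=h_2$, and $u\ne u_0$, $u_0$ and $z$ are interior points, the $(\beta,g)$ block of that covariance tends to*
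$$
\Big(\int K^2\Big)\Big[\mathrm{diag}\{\Gamma_1(u)^{-1},\Gamma_2(z)^{-1}\}+\{\beta(u_0)'\Gamma_1(u_0)^{-1}\beta(u_0)\}\,vv'\Big],
$$
*where $v=(\beta(u)',-z\dot g(z))'$.*

(iii) *If $h_1=h_2=h_3=n^{-1/5}$, then $\|\Delta\|/r_n\to\infty$ in probability.*

A uniform expansion with a single normal vector, bounded coefficients and a bounded inverse operator would give $\|\Delta\|=O_p(r_n)$. Part (iii) therefore rules out that literal reading of the original theorem.

**Remark 1.** Lin et al. (2022) normalize at $u_0=U_n$. The proofs below apply conditionally on $U_n$ when the assumptions are read conditionally. Indeed, the last observation adds only $O_p\{1/(nh_j)\}$ to each kernel average, which is smaller than the bound in Lemma 1.

## 4. Discussion

Update 1 uses the estimated slope of the link. Even when $\beta$ is known, that estimate has variance of order $(nh_2^3)^{-1}$, so the original bandwidth condition does not make it consistent. Our condition is stronger than consistency of the slope requires. We do not know whether (3.1) holds for bandwidths between $n^{-1/3}$ and $n^{-1/4}$. We also do not construct the initial values required by (C5).

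The efficiency result of Lin et al. (2022, Theorem 3) assumes $nh^4\to0$, which is outside our range. Formula (3.3) nevertheless bears on it. For bounded $\psi,\psi_g$, the plug-in estimator of $\int\psi'\beta+\int\psi_gg$ has random error
$$
-\lambda\Big\{\int\psi'\beta-\int z\dot g(z)\psi_g(z)\,dz\Big\}+o_p(r_n).
$$
At $h_j=n^{-1/5}$, with $u_0$ interior, this has exact order $n^{-2/5}$ unless the expression in braces vanishes. The condition $\int\psi=0$ does not force it to vanish. This suggests, but does not prove, that a root-$n$ theorem needs scale-invariant functionals or a different normalization.

## Supplementary Material

### S1. Notation

"With high probability" means with probability tending to one, and $C$ denotes a constant that may change from line to line. Put $\eta=c_n/\underline h$. Since $c_n\ge h^2$ and $c_n^2\ge\log n/(n\underline h)$, Condition (C5) gives $\underline h^2\le\ell\le\underline h$ and $\underline h\ge n^{-1/4}$ for large $n$. It also gives
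$$
c_n\log n=o(\ell),\qquad h\le\eta=o(1),\qquad n\underline h\ell\ge n^{1/4},\tag{S.1}
$$
$$
hc_n\le\eta c_n\le\frac{c_n^2}{\ell}=o(r_n),\qquad
\eta\Big(\frac{\log n}{n\underline h\ell}\Big)^{1/2}=o(r_n),\qquad
\frac{\delta_n\ell}{\underline h}=o(r_n).\tag{S.2}
$$
Note also that $n^{-2/5}\le r_n\le c_n$.

By (C2) and (C3), each $\Gamma_j$ is Lipschitz and uniformly positive definite. The operators $P_1,P_2$ have bounded integral kernels that are Lipschitz in the output variable. By (C1), $S_j(t)$ is uniformly positive definite and $O(1/h_j)$-Lipschitz. Hence $L_{j,t}(s)$ is $O(1/h_j)$, vanishes for $|s-t|>h_j$, and is $O(h_j^{-2})$-Lipschitz in $t$.

### S2. Lemmas

**Lemma 1.** *Let $e$ be $1$ or $e_j$. Let $\mathcal F$ be a nonrandom class of functions of $(X,U)$, each bounded by $1/h_j$ and vanishing unless $T_j$ lies in some interval of length $6h_j$. Suppose $\mathcal F$ contains a uniform $n^{-1}$-net of size at most $\exp(\Lambda)$, where $\log n\le\Lambda=O(\ell^{-1}\log n)$. Then, with high probability,*
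$$
\sup_{f\in\mathcal F}|(\mathbb P_n-E)(ef)|\le C\{\Lambda/(nh_j)\}^{1/2}.
$$

*Proof.* By (C2), $P(|e|>x)\le C\exp(-\sqrt x/C)$. Truncating $e$ at $\log^3n$ therefore changes no observation, with high probability, and changes the expectations by $o(1/n)$. The truncated variables $ef$ are bounded by $\log^3n/h_j$ and have variance at most $C/h_j$.

Let $x=C'\{\Lambda/(nh_j)\}^{1/2}$. By (S.1), $x\log^3n\to0$. For large $C'$, Bernstein's inequality bounds the probability of a deviation exceeding $x$ by $2\exp(-2\Lambda)$. Sum this bound over the net. Passing from the net to $\mathcal F$ costs at most $2n^{-1}\log^3n=o(x)$. ∎

Every class used below is indexed by one or two points of $I_j$ and at most six bounded grid functions. Given the numbers of nodes, a member depends on $O(1/\ell)$ bounded real parameters: the points, first nodes, spacings and node values. The dependence is Lipschitz, with a constant polynomial in $n$. Partitioning the parameter set into cubes of side $n^{-C}$ gives $\Lambda=O(\ell^{-1}\log n)$. If only the points vary, then $\Lambda=O(\log n)$.

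In particular, with high probability,
$$
\begin{gathered}
\sup_t\mathbb P_n1\{|T_j-t|\le2h_j\}\le Ch_j,\qquad \|N_j\|\le C\delta_n,\\
\sup_{|t-t'|\le3\ell}|N_j(t)-N_j(t')|\le C\delta_n\ell/\underline h .
\end{gathered}\tag{S.3}
$$
For the first bound, apply Lemma 1 to a tent function that dominates the indicator.

For fixed $R$, let $\mathcal S_R$ be the nonrandom set of all tuples of grid functions $(\tilde\beta,\tilde g,\tilde g_1,\beta^{(0)},g^{(0)},V^{(0)})$ such that $\|\tilde g_1-\dot g\|\le R\eta$ and the other five are within $Rc_n$ of their targets. Write $b=\tilde\beta-\beta$ and $a=\tilde g-g$. A superscript $+$ marks the output of a single update applied to the tuple.

**Lemma 2.** *With high probability, the three updates are defined throughout $\mathcal S_R$. Uniformly over $\mathcal S_R$, the output grids and the evaluation points,*
$$
\beta^+-\beta=\Pi(N_1+B_1-P_1a)+o_p(r_n),\tag{S.4}
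$$
$$
g^+-g=N_2+B_2-P_2b+o_p(r_n),\tag{S.5}
$$
$$
V^+-V=N_3+B_3-P_3(a+P_2b)+O(\ell\|a+P_2b\|/\underline h)+o_p(r_n),\tag{S.6}
$$
$$
\underline h\|g_1^+-\dot g\|\le C(\|b\|+c_n)+o_p(r_n),\tag{S.7}
$$
*where $C$ does not depend on $R$.*

*Proof. Step 1: the responses.* Comparing $\tilde g$ with the interpolant of $g$ shows that $a$ is $O(c_n/\ell)$-Lipschitz within distance $\ell$ of $I_2$. Also $\tilde Z-Z=X'b(U)=O(c_n)=o(\ell)$. Therefore
$$
\tilde\mu-\mu=a(Z)+\rho X'b(U)+O(c_n^2/\ell).
$$
The same comparison with interpolants gives $\tilde\rho-\rho=O(\eta)$ and $\tilde w-w_j=O(c_n)$. By Taylor's formula, each row of the table satisfies
$$
\tilde Y=\tilde J'm_j(\tilde T)+e_j+\xi_j+O(c_n^2/\ell),
$$
where
$$
\xi_1=-a(Z),\qquad\xi_2=-\rho X'b(U),\qquad\xi_3=\dot Q(\mu)(\xi_1+\xi_2).
$$
Let $\bar\xi_j(t)=\Gamma_j(t)^{-1}f_j(t)E(w_jJ_j\xi_j\mid T_j=t)$. Then
$$
\bar\xi_1=-P_1a,\qquad\bar\xi_2=-P_2b,\qquad\bar\xi_3=-\dot Q\cdot\{(a+P_2b)\circ g^{-1}\}.
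$$

*Step 2: the normal equations.* Fix $j$, and omit it from $T,J,w,e,\xi,m$. For $t\in I_j$, put
$$
q_t(s)=m(s)-m(t)-\dot m(t)(s-t),\qquad \tilde F=\tilde wK_{h_j}(\tilde T-t)\,x_t(\tilde T)\otimes\tilde J .
$$
Define $F$ in the same way without tildes. Let $\vartheta$ stack $\theta_0-m(t)$ and $h_j\{\theta_1-\dot m(t)\}$. The normal equations of (2.1) are
$$
\mathbb P_n\big[\tilde F\{x_t(\tilde T)\otimes\tilde J\}'\big]\vartheta
=\mathbb P_n\big[\tilde F\{e+\xi+\tilde J'q_t(\tilde T)+O(c_n^2/\ell)\}\big].\tag{S.8}
$$
Both $F$ and $\tilde F$ vanish unless $|T-t|\le2h_j$. On that set,
$$
\begin{gathered}
F=O(1/h_j),\qquad\tilde F-F=O(\eta/h_j),\\
|\xi|+|q_t(T)|=O(c_n),\qquad q_t(\tilde T)-q_t(T)=O(hc_n).
\end{gathered}
$$

We make three replacements in (S.8). First, remove the tildes and the $O(c_n^2/\ell)$ term. By (S.3), this changes the matrix by $O_p(\eta)$, and the terms not involving $e$ by $O_p(c_n^2/\ell)$. Since $E(e\mid X,U)=0$, Lemma 1 gives
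$$
\mathbb P_n\{(\tilde F-F)e\}=O_p\big[\eta\{\log n/(n\underline h\ell)\}^{1/2}\big].
$$
Second, replace $\mathbb P_n$ by $E$ everywhere except in $\mathbb P_n(Fe)$. By Lemma 1, this costs $O_p(\delta_n)$ in the matrix and $O_p[c_n\{\log n/(n\underline h\ell)\}^{1/2}]$ on the right. Third, condition on $T=s$ in these expectations and replace $\Gamma_j(s)$ by $\Gamma_j(t)$. This costs $O(h)$ in the matrix and $O(hc_n)$ on the right.

By (S.2), equation (S.8) has become
$$
\begin{aligned}
\{S_j(t)\otimes\Gamma_j(t)+O_p(\eta)\}\vartheta
={}&\int_{I_j}K_{h_j}(s-t)\,x_t(s)\otimes\big[\Gamma_j(t)\{\bar\xi_j(s)+q_t(s)\}\big]ds\\
&+\mathbb P_n(Fe)+o_p(r_n).
\end{aligned}
$$
With high probability the matrix is invertible and, by Lemma 1, the two leading terms on the right are bounded by $C(\|\bar\xi_j\|+c_n)$, with $C$ free of $R$. Dropping the $O_p(\eta)$ term thus changes $\vartheta$ by $O_p(\eta c_n)=o_p(r_n)$. The two blocks of $\vartheta$ give
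$$
\theta_0=(\mathcal L_jm_j+N_j+\mathcal L_j\bar\xi_j)(t)+o_p(r_n),
$$
$$
h_j|\theta_1-\dot m_j(t)|\le C(\|\bar\xi_j\|+c_n)+o_p(r_n).
$$

*Step 3: interpolation and normalization.* An interpolated value at $t$ is an affine combination, with bounded coefficients, of values at two nodes within $3\ell$ of $t$. By (S.3), interpolation changes $N_j$ by $o_p(r_n)$. It changes any $\mathcal L_j\phi$ by $O(\ell/h_j)$ times the supremum of $|\phi|$ within $2h_j$ of $t$. For $\phi=m_j$ we may first subtract the tangent line at $t$, so the change is $O(h_j\ell)=o(r_n)$. Interpolating $\omega^2$ and $\dot g$ costs $O(\ell^2)$ and $O(\ell)$, respectively. This proves (S.6) and (S.7).

For $j=1,2$, the function $\bar\xi_j$ is $O(c_n)$-Lipschitz, so the interpolant of $\mathcal L_j\bar\xi_j$ equals $\bar\xi_j+O(hc_n)$. This proves (S.5). It also proves (S.4), because
$$
\frac{\beta+\phi}{|\beta(u_0)+\phi(u_0)|}=\beta+\Pi\phi+O(\|\phi\|^2).
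$$
The first coordinate remains positive, since $\min\beta_1>0$. ∎

**Lemma 3.** *Let $A=P_1P_2$. There is $\gamma\in(0,1)$ such that $\|(\Pi A)^kb\|\le C\gamma^k\|b\|$ for all $k\ge0$ and all bounded $b$. Consequently, $I-\Pi A$ and $\Psi$ have bounded inverses, uniformly in $n$.*

*Proof.* Identify $b$ with $\rho X'b(U)$ and $a$ with $a(Z)$ in $L^2(w_1\,dP)$. Their squared norms are $\int b'\Gamma_1b$ and $\int\Gamma_2a^2$, so these norms, written $\|\cdot\|_2$, are equivalent to the usual $L^2$ norms. Under this identification, $P_1$ and $P_2$ are the orthogonal projections between the two subspaces. Their kernels are bounded, so they are compact and map $L^2$ boundedly into the bounded functions.

Thus $A$ is compact and self-adjoint, with $0\le A\le I$. Moreover, $Ab=b$ exactly when $\rho X'b(U)$ is a function of $Z$. By (C4), this eigenspace is spanned by $\beta$. The spectral theorem gives $\gamma\in(0,1)$ that bounds the norm of $A$ on the orthogonal complement of $\beta$.

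Since $A\beta=\beta$ and $\Pi\beta=0$, we have $(\Pi A)^kb=\Pi A^kb^\perp$ for $k\ge1$, where $b^\perp$ is the component of $b$ orthogonal to $\beta$. Hence
$$
\|(\Pi A)^kb\|\le C\|A^{k-1}b^\perp\|_2\le C\gamma^k\|b\|,
$$
and the Neumann series inverts $I-\Pi A$. Finally, $\Psi(b,a,v)=(y_1,y_2,y_3)$ has the unique solution
$$
b=(I-\Pi A)^{-1}(y_1-\Pi P_1y_2),\qquad a=y_2-P_2b,\qquad v=y_3-P_3y_2,
$$
and $P_3$ is bounded uniformly in $n$. ∎

### S3. Proof of Theorem 1

The assertions about $\Psi$ follow from its definition and Lemma 3.

*The expansion (3.1).* Fix $R_0\ge1$, and work on the event that the initial error in (C5) is at most $R_0c_n$. Put $R=C_1R_0$, with $C_1$ chosen below. There is a sequence $\epsilon_n\to0$ such that, with high probability, (S.3) holds and all the $o_p(r_n)$ terms of Lemma 2 are at most $\epsilon_nr_n$. The argument is deterministic on this event, and its constants $C$ do not depend on $R$.

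Write $b_k=\beta^{(k)}-\beta$ and $a_k=g^{(k)}-g$. Update 3 does not use $V^{(0)}$, so (S.6) gives $\|V^{(0)}-V\|\le CR_0c_n$. Then (S.4) gives $\|b_1\|\le CR_0c_n$. Define
$$
b^*=(I-\Pi A)^{-1}\Pi\{N_1+B_1-P_1(N_2+B_2)\},
$$
so that $\|b^*\|\le Cc_n$. As long as the inputs to the updates have stayed in $\mathcal S_R$, substituting (S.5) into (S.4) gives
$$
\|b_{k+1}-b^*-\Pi A(b_k-b^*)\|\le C\epsilon_nr_n,\qquad k\ge1 .
$$
Iterating and using Lemma 3,
$$
\|b_k-b^*\|\le C\gamma^kR_0c_n+C\epsilon_nr_n.\tag{S.9}
$$
In particular, $\|b_k\|\le CR_0c_n$. By (S.5) and (S.7), a bound of the same form then holds for $\|a_k\|$ and $\underline h\|g_1^{(k)}-\dot g\|$. Choose $C_1$ larger than these constants. By induction over the successive updates, the iterates never leave $\mathcal S_R$. Thus (S.9) holds for all $k\ge1$, and so do
$$
b_k+\Pi P_1a_{k-1}=\Pi(N_1+B_1)+O(\epsilon_nr_n),\qquad
P_2b_k+a_k=N_2+B_2+O(\epsilon_nr_n).\tag{S.10}
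$$

Take $C_0=1/\log(1/\gamma)$. For $k\ge C_0\log n$, (S.9) and (S.10) give $\|a_k-a_{k-1}\|=o(r_n)$. The tolerance rule gives this directly. In either case, (S.10) yields the first two rows of (3.1). For a limit of the iterates, let $k\to\infty$ in (S.10), and note that $\mathcal S_R$ is closed.

The second row shows that the final errors satisfy $\|a+P_2b\|\le C\delta_n$. By (S.2), formula (S.6) is then the third row. Since $R_0$ can be taken arbitrarily large, (3.1) follows.

*The Gaussian form (3.2).* We use Yurinskii's coupling in the following form (Cattaneo, Masini and Underwood (2024, Corollary 2.3)). Let $\zeta_i\in\mathbb R^q$ be independent and centered, let $\chi_i\sim N(0,\mathrm{Var}\,\zeta_i)$, and put
$$
\Xi=\sum_iE\big(|\zeta_i|^2|\zeta_i|_\infty+|\chi_i|^2|\chi_i|_\infty\big).
$$
For each $\epsilon>0$ there is, on an enlarged space, a vector $G\sim N(0,\sum_i\mathrm{Var}\,\zeta_i)$ with
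$$
P\Big(\Big|\sum_i\zeta_i-G\Big|_\infty>\epsilon\Big)\le24\{2\,\Xi\log(2q)/\epsilon^3\}^{1/3}.
$$

Fix a nonrandom grid in each $I_j$. Let $\zeta_i$ list the $i$th summands of $(n\underline h)^{1/2}N_j(t)$ over all $j$ and all nodes $t$, so that $q=O(1/\ell)$. An observation contributes to $O(h_j/\ell)$ nodes of grid $j$. Therefore
$$
|\zeta_i|^2\le\frac{C(1+Y_i^4)}{n\ell},\qquad|\zeta_i|_\infty\le\frac{C(1+Y_i^2)}{(n\underline h)^{1/2}} .
$$
Each coordinate has variance $O(1/n)$, so $E|\chi_i|_\infty^2\le C\log n/n$. Also $E|\chi_i|^4\le3(E|\zeta_i|^2)^2$. By the Cauchy–Schwarz inequality,
$$
\Xi\le C\ell^{-1}\{(n\underline h)^{-1/2}+(\log n/n)^{1/2}\}\le Cc_n/\ell .
$$
Hence $\Xi\log(2q)\to0$ by (S.1).

Apply the coupling with $\epsilon\to0$ slowly, divide by $(n\underline h)^{1/2}$, and interpolate. By (S.3), this gives jointly Gaussian centered processes $G_j$ with
$$
\|N_j-G_j\|=o_p(r_n),\qquad\sup_tE|G_j(t)|^2\le C/(nh_j).\tag{S.11}
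$$
Let $\mathbf M_n$ be the covariance of $(nH)^{1/2}(\Pi G_1(u)',G_2(z),G_3(\omega))'$. It is bounded by (S.11). This vector can be written as $\mathbf M_n^{1/2}\varphi_n$, using independent normal coordinates on the null space of $\mathbf M_n$. This proves (3.2). ∎

### S4. Proof of Corollary 1

(i) The rate follows from (3.1), (S.3) and Lemma 3. Each of $P_1N_2$ and $P_2N_1$ is an average of independent centered functions whose values and Lipschitz constants are bounded by $C|Y_i-\mu_i|$. For such an average $\phi$, the inequality $\|\phi\|\le C\int(|\phi|+|\dot\phi|)$ and a variance bound give $E\|\phi\|=O(n^{-1/2})=o(r_n)$.

Also $P_2\beta=z\dot g$, $P_1(z\dot g)=\beta$ and $\Pi\beta=0$. Applying $\Psi$ to the vector displayed in (3.3) therefore gives $\mathbf N+o_p(r_n)$, and (3.3) follows.

(ii) Here $r_n\asymp(nh)^{-1/2}$. By (S.11), we may replace $N_j$ by $G_j$ in (3.3). After scaling, the resulting normal vector has bounded covariance, by Minkowski's inequality.

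The covariances of the $G_j$ and the $N_j$ agree at the nodes. Interpolation changes $N_j(t)$ by $O\{\ell h^{-1}(nh)^{-1/2}\}$ in $L^2$, so they agree everywhere up to $o\{1/(nh)\}$. For $j=1,2$ and interior $t$, the identity $E(w_j^2e_j^2\mid X,U)=w_j$ gives
$$
nh_j\mathrm{Var}\,N_j(t)\to\Gamma_j(t)^{-1}\int K^2 .
$$
Values of one $N_j$ at distinct fixed points are eventually uncorrelated, because their windows are disjoint. Covariances between $N_1$ and $N_2$ are $O(1/n)$, because $p$ is bounded. The stated limit follows.

(iii) At any $k$ distinct interior points, the values of $n^{2/5}G_2$ are eventually independent normal variables, with variances bounded below independently of $k$. Since $k$ is arbitrary, $\|G_2\|/r_n\to\infty$ in probability. The claim follows from (S.11), (3.1) and the boundedness of $\Psi$. ∎
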